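\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,total={6.3in,9.2in}]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Lip}{\operatorname{Lip}}
\allowdisplaybreaks

\title{Ergodic Forward Utilities under Multiple Default Risks:\\ An Exact Criterion in Dissipative Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
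\maketitle

\begin{abstract}
This article determines when the triangular system of ergodic backward stochastic differential equations (BSDEs) of Chong, Dumitrescu, Liang and Ng, which generates a forward exponential utility under $m$ successive defaults, is solvable. The market has bounded Lipschitz coefficients, uniformly non-degenerate asset volatility, closed convex constraints, and a dissipative factor with additive, possibly degenerate, noise. Let $\lambda_n$ be the ergodic constant of the $n$-th regime when further defaults are switched off. If the coefficients depend on past defaults only through their number, a Markovian solution of linear growth exists if and only if $\lambda_m>\max_{n<m}\lambda_n$. Monotone risk premia, compact constraints and a large dissipativity constant are not needed. The criterion extends to history-dependent coefficients and to regime-dependent ergodic rates, for which an undiscounted forward utility can always be constructed. For history-independent coefficients, we also expand the discounted solutions up to $o(1)$ as the discount rate $\rho$ vanishes, whether or not the criterion holds. Each tie with the dominant constant contributes a term $\gamma^{-1}(\log\frac1\rho-\log\log\frac1\rho)$, where $\gamma$ is the risk aversion.
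\end{abstract}

\section{Introduction}

When an obligor defaults, asset prices jump and their later dynamics change. An investor exposed to $m$ defaults therefore trades in $m+1$ successive regimes and never returns to one already left. Pham \cite{Pham} and Jiao, Kharroubi and Pham \cite{JKP} used this ordering to reduce utility maximization on a fixed horizon to a recursion of Brownian backward stochastic differential equations (BSDEs).

The forward preferences of Musiela and Zariphopoulou \cite{MZ} dispense with the horizon. In factor models, Liang and Zariphopoulou \cite{LZ} built them from the ergodic BSDEs of \cite{FHT}, provided that the dissipativity constant of the factor is large. Jackson and Liang \cite{JL} replaced this requirement by a structural condition on the driver. Regime switching leads to systems of ergodic BSDEs, which are solved in \cite{HLT,BKMS} when all switching rates are positive. Positivity keeps the components within a bounded distance of each other, and it has no counterpart when the switches are defaults.

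Chong, Dumitrescu, Liang and Ng \cite{CDLN} brought the two subjects together. They construct a forward exponential utility under multiple defaults from infinite-horizon BSDEs with a discount rate $\rho>0$. To reach $\rho=0$ in a factor model \cite[Theorems 5.3 and 5.4]{CDLN}, they require a large dissipativity constant, compact constraints or a further smallness condition, and risk premia that drop by a prescribed margin at every default. Their limit is taken along a subsequence. They leave open whether the difficulty caused by the one-directional coupling can be fully overcome.

This article answers that question in two parts. Throughout, the market coefficients are bounded and Lipschitz, the asset volatility is uniformly non-degenerate, the constraint sets are closed, convex and contain the origin, and the factor has additive noise and an arbitrary positive dissipativity constant (Assumption \ref{ass:model}).

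The first part concerns solvability. Each regime, with further defaults switched off, has an ergodic constant $\lambda_n$ (Theorem \ref{thm:frozen}). Call the model \emph{homogeneous} if its coefficients depend on past defaults only through their number. In that case, the ergodic system of \cite{CDLN} has a Markovian solution of linear growth if and only if
\begin{equation}\label{eq:gap}
\lambda_m>\max_{0\le n<m}\lambda_n .
\end{equation}
The obstruction met in \cite{CDLN} is thus real, and \eqref{eq:gap} describes it exactly. The ordering of $\lambda_0,\dots,\lambda_{m-1}$ and the jump sizes play no role. Theorem \ref{thm:main} proves the criterion in a wider form, in which both the coefficients and the ergodic rate may depend on the whole default history. Suitable rates always exist, and Theorem \ref{thm:verif} shows that every solution yields a forward utility.

The second part describes the vanishing discount limit of the homogeneous model in all cases. Let $\Lambda_n=\max_{k\ge n}\lambda_k$, and let $p_n+1$ be the number of indices $k\ge n$ attaining this maximum. Theorem \ref{thm:expansion} shows that, as $\rho\downarrow0$, the discounted solutions satisfy
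\[
y^{n,\rho}=\frac{\Lambda_n}{\rho}+\frac{p_n}{\gamma}\Big(\log\frac1\rho-\log\log\frac1\rho\Big)+w^n+o(1)
\]
locally uniformly, where $\gamma$ is the risk aversion. The profiles $w^n$ are identified, including their additive constants. Under \eqref{eq:gap} the error is $O(\rho)$ and the discounted utilities converge to the ergodic one. Otherwise their limit vanishes from a specified default onwards.

There are two main difficulties. First, the Lipschitz estimate of \cite{LZ} is not available for a small dissipativity constant, and the factor noise may be degenerate. We bound the oscillation of the discounted solution through an entropy estimate at a nearly extremal pair of points. The use of coupling for this purpose goes back to \cite{DHT}, and our change of measure and mixing estimate follow the asymptotic coupling method of \cite{HMS,BKS}. Second, the coupling term is exponential in functions that need not be bounded. We enclose it between two explicit drivers after subtracting the uncoupled solution, and obtain uniqueness and stability from the convexity argument of Briand and Hu \cite{BH}. The verification uses an entropy bound in the spirit of \cite{DHR}.

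The results have linear antecedents. Condition \eqref{eq:gap} corresponds to the classical criterion for a reducible non-negative matrix to have a positive eigenvector \cite[Chapter XIII]{Gant}. Ties between classes are known to produce polynomial factors for such matrices \cite{Roth} and for killed Markov processes \cite{CV}. For finite risk-sensitive decision chains, convergence of the leading discounted term without communication assumptions is proved in \cite{CH}. These works do not cover the controlled diffusions studied here.

Section \ref{sec:model} sets out the model, and Section \ref{sec:frozen} treats a single regime. Section \ref{sec:exp} contains the criterion and the verification theorem. Section \ref{sec:discount} studies the vanishing discount limit, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Model Formulation}\label{sec:model}

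\subsection{Preliminaries}
Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$. The default times $0=T_0<T_1<\dots<T_m<\infty=T_{m+1}$ carry marks $L_1,\dots,L_m$ in a Polish space $E$, and $\mathbb G=(\mathcal G_t)$ is the corresponding progressive enlargement of $\mathbb F$.

Let $\I_n$ be the set of histories $h=(\theta_1,l_1,\dots,\theta_n,l_n)$ with $0=\theta_0<\theta_1<\dots<\theta_n$ and $l_i\in E$. The realized history is $\mathbf h_n=(T_1,L_1,\dots,T_n,L_n)$. Fix probability kernels $\nu^n(h,dl)$ from $\I_n$ to $E$. Starting from the unit mass on the singleton $\I_0$, define measures $dh$ on $\I_n$ by $d(h,t,l)=\nu^n(h,dl)\,dt\,dh$. The following density hypothesis is needed only in statements about utilities.

\begin{assumption}\label{ass:density}
Given $\mathcal F_t$, the history $\mathbf h_m$ has an $\mathbb F$-optional density $\eta_t(h)$ with respect to $dh$. For $n<m$ and $h\in\I_n$, let $\hat\eta^n_t(h)$ be the integral of $\eta_t$ over the continuations of $h$ with $\theta_{n+1}>t$, and let $\hat\eta^m=\eta$. Then $\hat\eta^n_t(h)>0$ for $t\ge\theta_n$.
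\end{assumption}

As in \cite{Pham}, a family $A^n_t(h)$ of $\mathbb F$-optional processes, jointly measurable in $h$, defines the $\mathbb G$-optional process $A_t=A^n_t(\mathbf h_n)$ on $\{T_n\le t<T_{n+1}\}$. For predictable processes we use $\{T_n<t\le T_{n+1}\}$. A prime denotes transposition. A process is of class (DL) if it is uniformly integrable over the stopping times of each bounded interval.

\subsection{Market Model}
The $\R^d$-valued factor starts from a deterministic point and follows
\begin{equation}\label{eq:factor}
d\Phi^n_t(h)=g^n(\Phi^n_t(h),h)\,dt+\kappa^n(h)\,dW_t,\qquad t\ge\theta_n .
\end{equation}
At a default it jumps to $\Phi^{n+1}_t(h,t,l)=J^n(\Phi^n_t(h))$, where $J^n(\phi)=\phi+\varphi^n(\phi)$. A strategy has predictable components $\pi^n(h)$, pathwise locally square integrable, with values in $\Pi_n\subseteq\R^m$. Between $T_n$ and $T_{n+1}$, and at $T_{n+1}$, the wealth satisfies
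\[
dX^\pi_t=\pi_t'\big(\mu^n(\Phi_t)\,dt+\sigma^n(\Phi_t)\,dW_t\big),\qquad
X^\pi_{T_{n+1}}-X^\pi_{T_{n+1}-}=\pi_{T_{n+1}}'\beta^n(\Phi_{T_{n+1}-},L_{n+1}).
\]
The market price of risk is $\alpha^n=\sigma^{n\prime}(\sigma^n\sigma^{n\prime})^{-1}\mu^n$.

\begin{assumption}\label{ass:model}
All coefficients are Borel, and the following hold for every $n$.
\begin{enumerate}
\item $g^n$ is continuous in $\phi$, the functions $g^n(0,\cdot)$ and $\kappa^n$ are bounded, and for some $C_g>0$,
\[
(g^n(\phi,h)-g^n(\tilde\phi,h))'(\phi-\tilde\phi)\le-C_g|\phi-\tilde\phi|^2 .
\]
\item $\mu^n,\sigma^n,\varphi^n$ are bounded and Lipschitz, $\sigma^n\sigma^{n\prime}$ is uniformly positive definite, and $\beta^n$ is bounded and continuous in $\phi$.
\item $\Pi_n$ is closed and convex, and $0\in\Pi_n$.
\end{enumerate}
\end{assumption}

This is the factor model of \cite[Section 5]{CDLN}, with continuity of $g^n$ made explicit so that \eqref{eq:factor} is well posed. Assumptions 5.3--5.8 of that paper are not imposed, apart from the bound on $g^n(0,\cdot)$ that its Assumption 5.5 implies. The model is \emph{homogeneous} if $g^n,\kappa^n,\nu^n$ do not depend on $h$.

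\begin{definition}
A $\mathbb G$-progressive random field $U_t(x)$, strictly increasing and strictly concave in $x$, is a \emph{forward utility} for a set $\mathcal A$ of strategies if $U_t(X^\pi_t)$ is a $\mathbb G$-supermartingale for every $\pi\in\mathcal A$ and a martingale for some $\pi^*\in\mathcal A$.
\end{definition}

Fix $\gamma>0$. For $z\in\R^d$ and a bounded Borel function $u$ on $E$, the drivers are
\begin{align}
F^n(\phi,z,\pi)&=\frac\gamma2|z-\sigma^n(\phi)'\pi|^2-\pi'\mu^n(\phi),\qquad H^n(\phi,z)=\min_{\pi\in\Pi_n}F^n(\phi,z,\pi),\label{eq:H}\\
f^n_h(\phi,z,u)&=\min_{\pi\in\Pi_n}\Big\{F^n(\phi,z,\pi)+\frac1\gamma\int_Ee^{\gamma(u(l)-\pi'\beta^n(\phi,l))}\nu^n(h,dl)\Big\}.\label{eq:f}
\end{align}
For $n=m$, all integrals against $\nu^m$ are understood to be zero, so that $f^m_h=H^m$. The minimizers are unique by strong convexity. The one in \eqref{eq:H} is denoted by $\pi^{\circ,n}(\phi,z)$.

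\section{Regimes without Further Defaults}\label{sec:frozen}

Fix $n$ and $h\in\I_n$, and let $\Phi$ follow \eqref{eq:factor}. Removing the default term gives the ergodic BSDE
\begin{equation}\label{eq:frozen}
dY_t=\big(\lambda-H^n(\Phi_t,Z_t)\big)dt+Z_t'\,dW_t .
\end{equation}
In all our BSDEs, $Z$ is only required to be predictable and pathwise locally square integrable.

\begin{theorem}\label{thm:frozen}
Under Assumption \ref{ass:model}, there is exactly one number $\lambda=\lambda_n(h)$ for which some continuous function $v$ of linear growth makes $Y=v(\Phi)$ a solution of \eqref{eq:frozen} from every starting point. Moreover:
\begin{enumerate}
\item $v$ is unique up to an additive constant and is Lipschitz, and $Z=\zeta(\Phi)$ with $\zeta$ bounded and Borel. Both bounds are uniform in $h$.
\item $\lambda_n$ and $v-v(0)$ are Borel in $h$, and $\inf_\phi H^n(\phi,0)\le\lambda_n(h)\le\sup_\phi H^n(\phi,0)$.
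\item The diffusion obtained from \eqref{eq:factor} by adding the drift $\kappa^n\partial_zH^n(\phi,\zeta(\phi))$ has a unique invariant law $\mm$ with finite first moment.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:frozen}. \end{proof}

\begin{remark}
Let $X$ be the gain of a bounded strategy $\pi$ in this regime. It\^o's formula gives
\[
e^{-\gamma X_T}\ge e^{\gamma(\lambda T+v(\Phi_0)-v(\Phi_T))}\,\mathcal E\Big(\gamma\int(\zeta-\sigma^{n\prime}\pi)'dW\Big)_T,
\]
with equality for $\pi=\pi^{\circ,n}(\Phi,\zeta(\Phi))$. By Lemma \ref{lem:moments}, $-\lambda_n$ is therefore the best long-run growth rate of the certainty equivalent over bounded strategies. Condition \eqref{eq:gap} says that the last regime is strictly the least favourable one. \hfill$\square$
\end{remark}

\section{Exponential Forward Utility}\label{sec:exp}

\subsection{Recursive Ergodic BSDEs}
Given bounded Borel rates $r_n:\I_n\to\R$, consider for $n=0,\dots,m$ the system
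\begin{equation}\label{eq:system}
dY^n_t(h)=\Big(r_n(h)-f^n_h\big(\Phi^n_t(h),Z^n_t(h),Y^{n+1}_t(h,t,\cdot)-Y^n_t(h)\big)\Big)dt+Z^n_t(h)'dW_t .
\end{equation}
The ergodic system of \cite{CDLN} is the case in which all the $r_n$ equal one constant $\varrho$.

\begin{definition}
A \emph{Markovian solution} of \eqref{eq:system} is a family of Borel functions $y^n(t,\phi,h)$, $t\ge\theta_n$, with the following properties. They are continuous in $(t,\phi)$, $y^m$ does not depend on $t$, and $|y^n|\le C(1+|\phi|)$ for one constant $C$. For each $h$ and each initial time and position of the factor in \eqref{eq:factor}, equation \eqref{eq:system} holds with
\[
Y^n_t(h)=y^n(t,\Phi^n_t(h),h),\qquad Y^{n+1}_t(h,t,l)=y^{n+1}\big(t,J^n(\Phi^n_t(h)),(h,t,l)\big).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:model}, the system \eqref{eq:system} has a Markovian solution if and only if
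\begin{equation}\label{eq:criterion}
r_m=\lambda_m\ \text{ on }\I_m,\qquad \inf_{h\in\I_n}\big(r_n(h)-\lambda_n(h)\big)>0\quad\text{for }n=0,\dots,m-1 .
\end{equation}
In that case, for each bounded Borel $c:\I_m\to\R$ there is exactly one solution with $y^m(0,h)=c(h)$.

In particular, the homogeneous system with a common constant $\varrho$ is solvable if and only if $\varrho=\lambda_m>\max_{n<m}\lambda_n$. It then has a solution depending on $\phi$ alone, and such a solution is unique up to one additive constant shared by all components.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{remark}
Assumption 5.8 of \cite{CDLN} requires the unconstrained minimizer of $F^n(\phi,0,\cdot)$ to lie in $\Pi_n$ for $n<m$, and it implies $\inf|\alpha^n|>\sup|\alpha^{n+1}|$. Part 2 of Theorem \ref{thm:frozen} then gives
\[
\lambda_n\le-\frac{\inf|\alpha^n|^2}{2\gamma}<-\frac{\sup|\alpha^{n+1}|^2}{2\gamma}\le\lambda_{n+1}.
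\]
In the homogeneous model, that assumption is thus a sufficient condition for the special case $\lambda_0<\dots<\lambda_m$ of \eqref{eq:gap}. For constant $\mu^n,\sigma^n$ and $\Pi_n=\R^m$, we have $\lambda_n=-|\alpha^n|^2/(2\gamma)$, and \eqref{eq:gap} reads $|\alpha^m|<\min_{n<m}|\alpha^n|$. \hfill$\square$
\end{remark}

\begin{remark}
With history-dependent coefficients, a common $\varrho$ also forces $\lambda_m$ to be constant, and this can fail. Take $m=d=1$, $E=[0,1]$, $\Pi_1=\R$, $\kappa^1=1$, $g^1(\phi,h)=l_1-\phi$, and $\alpha^1$ positive and strictly increasing. Equation \eqref{eq:frozen} is then linear, and $-2\gamma\lambda_1(h)$ is the mean of $(\alpha^1)^2$ under the density proportional to $\exp(2l_1\phi-\phi^2-2\int_0^\phi\alpha^1)$. This mean is strictly increasing in $l_1$. \hfill$\square$
\end{remark}

\subsection{Verification Theorem}
Take a Markovian solution, with versions of $Z^n(h)$ that are jointly measurable in $h$ \cite{SY}. Let $r_t=r_n(\mathbf h_n)$ on $[T_n,T_{n+1})$. Following the ansatz of \cite{CDLN}, set
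\begin{equation}\label{eq:U}
U_t(x)=-\frac1{\hat\eta_t}\exp\Big(\gamma\Big(-x+Y_t-Y_0-\int_0^tr_s\,ds\Big)\Big).
\end{equation}
Let $\pi^*$ be the minimizer in \eqref{eq:f} along the solution. Comparison with $\pi=0$ gives $|\pi^*|\le C(|Z|+e^{C(1+|\Phi|)})$, so $\pi^*$ is a strategy.

Fix a strategy $\pi$ and $(n,h)$, and drop these indices. For $t\ge\theta_n$, let $G_t=\int_{\theta_n}^t\pi'(\mu\,ds+\sigma\,dW)$ and
\begin{gather*}
R_t=e^{\gamma(Y_t-Y_{\theta_n}-r_n(t-\theta_n)-G_t)},\qquad j_t(l)=e^{\gamma(Y^{n+1}_t(h,t,l)-Y_t-\pi_t'\beta(\Phi_t,l))},\\
V_t=R_t+\int_{\theta_n}^t\int_ER_sj_s(l)\,\nu(dl)\,ds .
\end{gather*}
The admissible set $\mathcal A$ consists of the strategies for which every such $V$ is of class (DL) and every $U_t(X^\pi_t)$ is integrable. By Lemma \ref{lem:moments}, it contains all bounded strategies.

With $q=\gamma(Z-\sigma'\pi)$, It\^o's formula gives
\[
dV_t=\gamma R_t\Big(F(\Phi_t,Z_t,\pi_t)+\frac1\gamma\int_Ej_t\,d\nu-f_t\Big)dt+R_tq_t'\,dW_t,
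\]
where $f_t$ is the driver in \eqref{eq:system}. Thus $V$ is a submartingale for $\pi\in\mathcal A$, and a positive local martingale for $\pi=\pi^*$.

We show that $V$ is a martingale for $\pi=\pi^*$. The segment from $0$ to $\pi^*$ lies in $\Pi$, so the first-order condition gives $\pi'(\mu+\sigma q+\int j\beta\,d\nu)\ge0$. This expression, multiplied by $R$, is the drift of
\[
N_t=R_tG_t+\int_{\theta_n}^t\int_ER_sj_s(l)\big(G_s+\pi_s'\beta(\Phi_s,l)\big)\nu(dl)\,ds,
\]
which is therefore a local submartingale. For $t\le T$ and $\Theta_t=C_T(1+|\Phi_{\theta_n}|+|\Phi_t|)$, linear growth gives
\[
\gamma G_t\le\Theta_t-\log R_t,\qquad \gamma(G_t+\pi_t'\beta)\le\Theta_t-\log(R_tj_t).
\]
Since $a\Theta\le\frac12a\log a+e^{2\Theta}$ and $a\Theta\le a\log a+e^{\Theta}$ for $a>0$,
\[
\gamma N_t\le-\tfrac12R_t\log R_t+e^{2\Theta_t}+\int_{\theta_n}^Te^{\Theta_s}ds .
\]
Let $\tau_i\le T$ localize $N$ and $V$. From $\E N_{\tau_i}\ge0$ and Lemma \ref{lem:moments}, we get $\sup_i\E[R_{\tau_i}\log R_{\tau_i}]<\infty$. Hence $(R_{\tau_i})$ is uniformly integrable. The integral term of $V_{\tau_i}$ converges monotonically, so $\E V_T=1$, as required.

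The passage to $\mathbb G$ is the argument of \cite[Lemmas 3.1 and 3.2]{CDLN}. We recall it to make clear that positivity replaces integrability. Let $M^n_t(h)$ be the components of $-\hat\eta_tU_t(X^\pi_t)>0$. Fix $s$, and for $\theta_n\le t\le s$ define recursively
\[
\Sigma^n_t(h)=M^n_s(h)+\int_t^s\int_E\Sigma^{n+1}_u(h,u,l)\,\nu^n(h,dl)\,du .
\]
The submartingale property of $V$, Tonelli's theorem and backward induction give $\E[\Sigma^n_t(h)\mid\mathcal F_t]\ge M^n_t(h)$. If $A\in\mathcal G_t$ and $\mathbf 1_A$ has components $A^n(h)$, Assumption \ref{ass:density} yields
\[
-\E[\mathbf 1_AU_s(X^\pi_s)]=\sum_{n=0}^m\int_{\{\theta_n\le t\}}\E[A^n(h)\Sigma^n_t(h)]\,dh\ \ge\ -\E[\mathbf 1_AU_t(X^\pi_t)] .
\]
For $\pi^*$ equality holds throughout, and the choice $t=0$ shows that $U_s(X^{\pi^*}_s)$ is integrable. We have proved the following.

\begin{theorem}\label{thm:verif}
Let Assumptions \ref{ass:density} and \ref{ass:model} hold, and let the rates satisfy \eqref{eq:criterion}. Then \eqref{eq:U} is a forward utility for $\mathcal A$, with $U_0(x)=-e^{-\gamma x}$ and optimal strategy $\pi^*\in\mathcal A$. Such rates always exist, for instance $r_m=\lambda_m$ and $r_n=\lambda_n+1$ for $n<m$.
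\end{theorem}

\begin{remark}
Regime-dependent rates arise naturally. In a homogeneous model, let the defaults be independent of $W$, with intensity $\iota_n>0$ and mark law $\nu^n$ in regime $n<m$, and put $\iota_m=0$. For $r_n=\lambda_m+\iota_n/\gamma$, the past default times cancel in \eqref{eq:U}, and on $[T_n,T_{n+1})$,
\[
U_t(x)=-(\iota_0\cdots\iota_{n-1})^{-1}e^{\gamma(-x+y^n(\Phi_t)-y^0(\Phi_0)-\lambda_mt)} .
\]
These rates satisfy \eqref{eq:criterion} exactly when $\iota_n>\gamma(\lambda_n-\lambda_m)$ for all $n<m$. \hfill$\square$
\end{remark}

\section{Vanishing Discount Limit}\label{sec:discount}

In this section the model is homogeneous. The discounted system of \cite{CDLN} is \eqref{eq:system} with $\rho Y^n_t(h)$ in place of $r_n(h)$. Its unique bounded solution has the form $Y^n=y^{n,\rho}(\Phi^n)$; see Lemma \ref{lem:discounted}. The associated utility $U^\rho$ is \eqref{eq:U} with $\rho Y_s$ in place of $r_s$.

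Let $v^n,\zeta^n,\mm_n$ be given by Theorem \ref{thm:frozen}, normalized by $\int v^n\,d\mm_n=0$. Put
\[
\Lambda_n=\max_{k\ge n}\lambda_k,\qquad p_n=\#\{k\ge n:\lambda_k=\Lambda_n\}-1,\qquad \ell(\rho)=\frac1\gamma\Big(\log\frac1\rho-\log\log\frac1\rho\Big),
\]
and $\Lambda_{m+1}=-\infty$. Define $w^m,\dots,w^0$ recursively as follows.
\begin{enumerate}
\item[(I)] If $\lambda_n>\Lambda_{n+1}$, then $w^n=v^n$.
\item[(II)] If $\lambda_n<\Lambda_{n+1}$, then $w^n$ is the unique continuous solution of linear growth of the $n$-th equation in \eqref{eq:system} with $r_n=\Lambda_n$ and $y^{n+1}=w^{n+1}$ (Proposition \ref{prop:step}).
\item[(III)] If $\lambda_n=\Lambda_{n+1}$, then $w^n=v^n+\frac1\gamma\log\big(\frac1{p_n}\int\psi^n\,d\mm_n\big)$, where
\[
\psi^n(\phi)=e^{\gamma(w^{n+1}(J^n(\phi))-v^n(\phi))}\int_Ee^{-\gamma\pi^{\circ,n}(\phi,\zeta^n(\phi))'\beta^n(\phi,l)}\nu^n(dl).
\]
\end{enumerate}

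\begin{theorem}\label{thm:expansion}
Let Assumption \ref{ass:model} hold in a homogeneous model. For $n=0,\dots,m$, the functions
\[
\tilde y^{n,\rho}=y^{n,\rho}-\frac{\Lambda_n}\rho-p_n\ell(\rho)
\]
satisfy $|\tilde y^{n,\rho}(\phi)|\le C(1+|\phi|)$ for small $\rho$, and converge to $w^n$ locally uniformly as $\rho\downarrow0$. If $p_n=0$, then $|\tilde y^{n,\rho}(\phi)-w^n(\phi)|\le C\rho(1+|\phi|^2)$ for small $\rho$.
\end{theorem}
\begin{proof} See Appendix \ref{app:expansion}. \end{proof}

\begin{corollary}
Let Assumptions \ref{ass:density} and \ref{ass:model} hold in a homogeneous model, and let $n^*$ be the smallest index maximizing $\lambda_n$. Then $U^\rho_t(x)$ converges almost surely as $\rho\downarrow0$. If $n^*=m$, that is, if \eqref{eq:gap} holds, the limit is the forward utility \eqref{eq:U} with common rate $\lambda_m$. If $n^*<m$, the limit is zero on $\{t\ge T_{n^*+1}\}$ and is not a forward utility.
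\end{corollary}
\begin{proof}
Let $a_n=\Lambda_n/\rho+p_n\ell(\rho)$. On $\{T_n\le t<T_{n+1}\}$,
\[
Y_t-Y_0-\int_0^t\rho Y_s\,ds=a_n-a_0+w^n(\Phi_t)-w^0(\Phi_0)-\sum_{k\le n}\Lambda_k(t\wedge T_{k+1}-T_k)+o(1).
\]
We have $a_n=a_0$ for $n\le n^*$, and $a_n-a_0\to-\infty$ for $n>n^*$. If $n^*=m$, then $(w^n)$ solves \eqref{eq:system} with common rate $\lambda_m$.
\end{proof}

\begin{remark}
Ties occur in the simplest models. If $g^n,\kappa^n,\mu^n,\sigma^n,\Pi_n$ do not depend on $n$, so that defaults only cause jumps, then all the $\lambda_n$ coincide. The system with a common constant has no Markovian solution, and $y^{0,\rho}-y^{m,\rho}=m\,\ell(\rho)+O(1)$ on compact sets. \hfill$\square$
\end{remark}

\begin{remark}
We do not claim that $Z^n$ is bounded for $n<m$ under Assumption \ref{ass:model} alone, and Theorem \ref{thm:verif} does not need it. Under their additional hypotheses, \cite[Theorems 5.1 and 5.2]{CDLN} bound the Lipschitz constants of $y^{n,\rho}$ uniformly in $\rho$, without the monotonicity condition. By Theorem \ref{thm:expansion} these bounds pass to $w^n$. Under those hypotheses, \eqref{eq:gap} is therefore also the exact condition for a solution with bounded $Z$. \hfill$\square$
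\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
For dissipative factor models with bounded coefficients, the ergodic constants of the individual regimes decide whether the default system is solvable. In the homogeneous model they also determine all divergent terms of the discounted solutions. A common ergodic rate is possible exactly when the final regime dominates strictly, whereas regime-dependent rates always lead to an undiscounted forward utility. Unbounded risk premia, and the discount expansion for history-dependent coefficients, are not treated here.

\begin{appendices}

\section{Auxiliary Estimates}

We fix $(n,h)$ and omit it from the notation. Unless stated otherwise, constants $C,c>0$ depend only on $\gamma$, the dimensions, the bounds in Assumption \ref{ass:model}, and a bound $K$ when one is specified. They do not depend on $h$, $\rho$ or the initial time, which we take to be $0$.

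Let $\Phi=\Phi^x$ start from $x\in\R^d$, and let $\bar\Phi^x$ solve the same equation without noise. Dissipativity gives $|\Phi^x_t-\Phi^{\tilde x}_t|\le e^{-C_gt}|x-\tilde x|$, the same bound for $\bar\Phi$, and $|\bar\Phi^x_t|\le|x|+C$.

If $\int q'dW$ is a BMO martingale on bounded intervals, we write $\PP^q,\E^q$ for the measure on each $\mathcal F_T$ under which $W^q=W-\int q\,dt$ is a Brownian motion. We use the following facts from \cite[Chapters 2 and 3]{Kaz}. The density of $\PP^q$ satisfies a reverse H\"older inequality. If $\int Z'dW$ is BMO, then its quadratic variation has all moments, and $\int Z'dW^q$ is BMO under $\PP^q$. The constants involved depend only on the BMO norms.

Expanding the square in $F$ and using the first-order condition at $\pi^\circ=\pi^\circ(\phi,z)$, we obtain for $\pi^\circ+p\in\Pi$
\begin{equation}\label{eq:expand}
F(\phi,z+\Delta,\pi^\circ+p)\ge H(\phi,z)+\gamma(z-\sigma'\pi^\circ)'\Delta+\frac\gamma2|\Delta-\sigma'p|^2,
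\end{equation}
with equality for $p=0$. Hence $H$ is convex and differentiable in $z$, with $H_z=\gamma(z-\sigma'\pi^\circ)$. Strong convexity in $\pi$ gives $|\pi^\circ|\le C(1+|z|)$ and
\[
|\pi^\circ(\phi,z)-\pi^\circ(\tilde\phi,\tilde z)|\le C|F_\pi(\phi,z,\pi^\circ)-F_\pi(\tilde\phi,\tilde z,\pi^\circ)|.
\]
Together with $0\in\Pi$ and completion of the square, this yields
\begin{equation}\label{eq:Hbounds}
\begin{gathered}
-\alpha'z-\frac{|\alpha|^2}{2\gamma}\le H\le\frac\gamma2|z|^2,\qquad |H(\phi,z)-H(\tilde\phi,z)|\le C(1+|z|^2)|\phi-\tilde\phi|,\\
|H_z(\phi,z)-H_z(\tilde\phi,\tilde z)|\le C|z-\tilde z|+C(1+|z|)|\phi-\tilde\phi| .
\end{gathered}
\end{equation}
The driver $f$ is jointly convex in $(z,u)$, being a partial minimum of a jointly convex function. It is non-decreasing in $u$, and $|f|\le C+\frac\gamma2|z|^2+\frac1\gamma e^{\gamma\sup u}$.

If $dY=a\,dt+Z'dW$ with $|a|\le K+\frac\gamma2|Z|^2$, then It\^o's formula for $\Upsilon_t=\cosh(2\gamma(Y_t-Y_0))$ gives
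\begin{equation}\label{eq:energy}
\gamma^2\,\E\int_0^\tau|Z_t|^2dt\le\E\Upsilon_\tau+2\gamma K\,\E\int_0^\tau\Upsilon_t\,dt
\end{equation}
for a bounded stopping time $\tau$, provided that $\Upsilon$ is of class (D) on $[0,\tau]$. When $Y$ is bounded, the conditional version shows that $\int Z'dW$ is BMO on bounded intervals.

\begin{lemma}\label{lem:moments}
Let $|q|\le K$. There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $a\ge0$, $t\ge0$ and stopping times $\tau\le t$,
\begin{gather*}
\E^q\exp\Big(\epsilon|\Phi_\tau|^2+\epsilon\int_0^\tau|\Phi_s|^2ds\Big)\le e^{C\epsilon(|x|^2+t)},\\
\E^qe^{\epsilon_0|\Phi_t-\bar\Phi_t|^2}\le C,\qquad \E^qe^{a|\Phi_t|}\le e^{a|x|+C(a+a^2)} .
\end{gather*}
\end{lemma}
\begin{proof}
Both $N=|\Phi|^2$ and $N=|\Phi-\bar\Phi|^2$ have drift at most $C-C_gN$ under $\PP^q$, and $d\langle N\rangle\le CN\,dt$. For small $b>0$, the drift of $e^{bN}$ is thus at most $be^{bN}(C-C_gN/2)$. Hence $\exp(bN_t+\frac{bC_g}2\int_0^tN\,ds-Cbt)$ is a supermartingale, which gives the first bound. For fixed $b$ the drift is also at most $C-e^{bN}$, which gives the second. The third follows from the second, by Young's inequality for $a\ge1$ and Jensen's inequality for $a\le1$.
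\end{proof}

By the first bound, $\exp(a|\Phi_t|+a\int_0^t|\Phi|\,ds)$ is of class (DL) for every $a$. This justifies the removal of localization below whenever the change of drift is bounded.

The basic equation of the remaining appendices is
\begin{equation}\label{eq:step}
dY_t=\big(r+\rho Y_t-f(\Phi_t,Z_t,\xi(t,\Phi_t,\cdot)-Y_t)\big)dt+Z_t'\,dW_t,
\end{equation}
where $r\in\R$, $\rho\ge0$, and $\xi(t,\phi,l)$ is Borel and continuous in $\phi$.

\begin{lemma}\label{lem:discounted}
If $\rho>0$ and $\xi$ is bounded, then \eqref{eq:step} has a unique solution with bounded $Y$. It has the form $Y_t=y(t,\Phi_t)$ with $y$ bounded and continuous. The function $y$ is Borel in $h$ if the data are, and is independent of $t$ if $\xi$ is.
\end{lemma}
\begin{proof}
Theorem 3.3 of \cite{BC} gives a unique bounded solution on $[0,\infty)$ for a continuous driver that is bounded by $C(1+|y|+|z|^2)$, has local Lipschitz constant $C(1+|z|+|\tilde z|)$ in $z$, and decreases in $y$ with slope at most $-\rho$. As in \cite[Appendix B.1]{CDLN}, apply it with $Y$ replaced by $Y\vee(-L)$ inside $f$. Since $f\ge H$, linearization in $z$ bounds $Y$ from below independently of $L$. The truncation is therefore inactive for large $L$, which gives existence and uniqueness.

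Let $y(s,x)$ be the initial value of the solution started from $(s,x)$, and extend the factor as a constant before time $s$. If $(s_j,x_j)\to(s,x)$, linearization in $(y,z)$ gives
\[
|Y^j_t-Y_t|\le C'e^{-\rho(T-t)}+\E^{q_j}\Big[\int_0^T\epsilon_j(u)\,du\,\Big|\,\mathcal F_t\Big].
\]
Here $C'$ may depend on $r,\rho,\xi$, the martingales $\int q_j'dW$ are bounded in BMO on $[0,T]$, and $\epsilon_j$ is the absolute difference of the two drivers at $(Y,Z)$. We have $\epsilon_j\to0$ and $\epsilon_j\le C'(1+|Z|^2)$. By the reverse H\"older inequality, $Y^j\to Y$ locally uniformly in probability, so $y$ is continuous. The Markov representation and the independence of $t$ follow from uniqueness and the flow property. Finally, the solution is obtained from Picard iterates by countably many limits, which preserve measurability in a parameter \cite{SY}.
\end{proof}

\section{Proofs of Section \ref{sec:frozen}}\label{app:frozen}

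\subsection{Existence in Theorem \ref{thm:frozen}}
Let $Y=u(\Phi)$, $u=u^\rho$, be the bounded solution of $dY=(\rho Y-H(\Phi,Z))dt+Z'dW$. Linearization in $z$ shows that $\rho u$ lies between $\inf H(\cdot,0)$ and $\sup H(\cdot,0)$. By \eqref{eq:Hbounds}, $Y_t-Ct$ is a supermartingale under $\PP^{-\alpha(\Phi)}$, and $e^{\gamma(Y_t+Ct)}$ is a submartingale under $\PP$. Thus
\begin{equation}\label{eq:twosided}
\E^{-\alpha(\Phi^x)}u(\Phi^x_t)-Ct\ \le\ u(x)\ \le\ Ct+\frac1\gamma\log\E e^{\gamma u(\Phi^x_t)} .
\end{equation}
Tildes will refer to a second starting point $\tilde x$. Put $\tilde q=H_z(\tilde\Phi,Z)$ and $S_t=\int_0^te^{-C_gs}(1+|Z_s|^2)ds$. Convexity and \eqref{eq:Hbounds} give
\[
H(\Phi,Z)-H(\tilde\Phi,\tilde Z)\le C(1+|Z|^2)|\Phi-\tilde\Phi|+\tilde q'(Z-\tilde Z).
\]
Hence, for every bounded stopping time $\tau$,
\begin{equation}\label{eq:difference}
u(x)-u(\tilde x)\le\E^{\tilde q}\big[e^{-\rho\tau}(Y_\tau-\tilde Y_\tau)+C|x-\tilde x|S_\tau\big].
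\end{equation}

\noindent\underline{Step 1: An oscillation bound.}
Let
\[
A=\sup_{x,\tilde x}\{u(x)-u(\tilde x)-|x-\tilde x|\}\in[0,\infty).
\]
We show that $A\le C$. Choose $x,\tilde x$ at which the expression in braces is at least $A-1$. For any $\phi$ we have $u(\phi)\le A+u(\tilde\Phi_t)+|\phi-\tilde\Phi_t|$. Take expectations under $\PP^{-\alpha(\tilde\Phi)}$, and use \eqref{eq:twosided} at $\tilde x$ and Lemma \ref{lem:moments}. This gives
\begin{equation}\label{eq:ceiling}
u(\phi)\le u(x)+C(1+t)+|\phi-\bar\Phi^x_t|-(1-e^{-C_gt})|x-\tilde x| .
\end{equation}
Inserting this in the upper bound of \eqref{eq:twosided} at $t=1$ shows that $|x-\tilde x|\le R$, with $R$ independent of $\rho$.

Let $q=H_z(\Phi,Z)$ and $M=\int Z'dW^q$, which is a $\PP^q$-martingale. Since $H\le\frac\gamma2|z|^2$,
\[
q'Z-H(\Phi,Z)=\sup_z\{q'z-H(\Phi,z)\}\ge\frac{|q|^2}{2\gamma}.
\]
The equation for $Y$ and \eqref{eq:ceiling} therefore give
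\begin{equation}\label{eq:entropy}
M_t+\frac1{2\gamma}\int_0^t|q_s|^2ds\le C(1+t)+|\Phi_t-\bar\Phi_t| .
\end{equation}
The quantity $I_t=\E^q\int_0^t|q|^2ds$ is finite, and dissipativity gives $\E^q|\Phi_t-\bar\Phi_t|^2\le C(t+I_t)$. Taking expectations in \eqref{eq:entropy}, we obtain first $I_t\le C(1+t)$, and then $\E^q|M_t|=2\E^qM_t^+\le C(1+t)$. The Burkholder--Davis--Gundy inequality and Doob's weak-type inequality give
\[
\E^q\langle M\rangle_t^{1/4}\le C\,\E^q\sup_{s\le t}|M_s|^{1/2}\le C(1+t)^{1/2}.
\]
Since $S_t^{1/4}\le\sum_{j\ge0}e^{-C_gj/4}(1+\langle M\rangle_{(j+1)\wedge t})^{1/4}$, we have $\sup_t\E^qS_t^{1/4}\le C$. There is thus a constant $L$, independent of $\rho$, such that $\tau=\inf\{t:S_t\ge L\}$ satisfies $\PP^q(\tau>t)\ge\frac12$ for all $t$.

By \eqref{eq:Hbounds}, $\int_0^\tau|q-\tilde q|^2ds\le CR^2L$. On $\mathcal F_{\tau\wedge t}$, the density $d\PP^q/d\PP^{\tilde q}$ therefore has second moment at most $e^{CR^2L}$ under $\PP^{\tilde q}$. The Cauchy--Schwarz inequality gives $\PP^{\tilde q}(\tau>t)\ge p:=\frac14e^{-CR^2L}$. Since $Y-\tilde Y\le A+R$, inequality \eqref{eq:difference} at $\tau\wedge t$ yields
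\[
A-1\le(1-p+e^{-\rho t})(A+R)+CRL .
\]
Letting $t\to\infty$ proves that $A\le C$.

\medskip\noindent\underline{Step 2: A Lipschitz bound.}
Now let $x,\tilde x$ be arbitrary. Step 1 and \eqref{eq:twosided} give $|u(\bar\Phi_t)-u(x)|\le C$ for $t\le1$. Hence $|Y_t-Y_0|\le C+|\Phi_t-\bar\Phi_t|$ on $[0,1]$. By \eqref{eq:energy} and Lemma \ref{lem:moments}, $\E\int_0^1|Z|^2dt\le C$ uniformly in $x$.

The Markov property then bounds the BMO norms of $\int Z'dW$ and $\int\tilde q'dW$ by $C$ on every unit interval. It follows that $\E^{\tilde q}\int_j^{j+1}|Z|^2dt\le C$ for all $j$, and so $\E^{\tilde q}S_t\le C$. Taking $\tau=t\to\infty$ in \eqref{eq:difference} gives $\Lip(u)\le C$. Comparing the quadratic variations of $u(\Phi)$ and $\Phi$ gives $|Z|\le C$.

\medskip\noindent\underline{Step 3: The limit.}
Along a sequence $\rho\downarrow0$, we have $\rho u^\rho(0)\to\lambda$ and $u^\rho-u^\rho(0)\to v$ locally uniformly, with $\Lip(v)\le C$. The drifts are uniformly bounded, so It\^o's formula for squared differences shows that $Z^\rho$ is Cauchy in $L^2([0,T]\times\Omega)$. The limit $(v(\Phi^x),Z^x,\lambda)$ solves \eqref{eq:frozen}, and $|Z^x|\le C$. Define $\zeta(x)=\limsup_jj\,\E\int_0^{1/j}Z^x_sds$ componentwise. The Markov property and Lebesgue's differentiation theorem give $Z^x=\zeta(\Phi^x)$ almost everywhere.

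\subsection{Mixing under the Optimal Measure}
From now on, $q$ denotes the bounded function $H_z(\phi,\zeta(\phi))$, or this function evaluated along $\Phi^x$. Write $Q^x=\PP^{q(\Phi^x)}$, and let $P_t\chi(x)=\E^{Q^x}\chi(\Phi^x_t)$ be the associated Markov semigroup.

\begin{lemma}\label{lem:mixing}
The semigroup has a unique invariant law $\mm$ with finite first moment. It satisfies $\int e^{a|\phi|}d\mm\le e^{C(a+a^2)}$ for $a\ge0$, and the following hold.
\begin{enumerate}
\item For Lipschitz $\chi$, $|P_t\chi(x)-\mm(\chi)|\le Ce^{-ct}(1+|x|)\Lip(\chi)$.
\item Normalize $v$ by $\mm(v)=0$, and let $\mathcal R_t=\exp(-\gamma\rho\int_0^tv(\Phi_s)ds)$. For $0\le\rho\le1$ and $|p|\le2$,
\[
\E^q\mathcal R_t^p\le e^{C\rho(1+|x|)+C\rho^2t}.
\]
\item Let $\psi(\phi)=\Psi(\phi,\zeta(\phi))$, where $\Psi$ is continuous and of at most exponential growth in $\phi$, locally uniformly in its second argument. Then $t^{-1}\int_0^t\psi(\Phi_s)ds\to\mm(\psi)$ in $L^1(Q^x)$, locally uniformly in $x$.
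\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=|x-\tilde x|$. The process $v(\Phi_t)-v(\tilde\Phi_t)$ is bounded by $Cse^{-C_gt}$. Its $Q^x$-drift is bounded by $C(|Z_t-\tilde Z_t|+se^{-C_gt})$. It\^o's formula for its square gives
\begin{equation}\label{eq:dZ}
\sup_t\E^{Q^x}\int_0^t|Z_u-\tilde Z_u|^2du\le Cs^2 .
\end{equation}
By \eqref{eq:Hbounds}, the relative entropy of $Q^x$ with respect to $Q^{\tilde x}$ is then at most $Cs^2$ on every $\mathcal F_t$.

Let $\Xi=|\Phi^x_t-\bar\Phi^x_t|$, whose second moments under both measures are bounded by Lemma \ref{lem:moments}. For some $C_1\ge1$,
\[
\sup_{A\in\mathcal F_t}|Q^x(A)-Q^{\tilde x}(A)|\le C_1s\wedge\big(1-\tfrac12e^{-C_1s^2}\big),\qquad \int\Xi\,d|Q^x-Q^{\tilde x}|\le C_1(s\wedge1).
\]
The first bound combines the Pinsker and Bretagnolle--Huber inequalities. The second follows from the Cauchy--Schwarz inequality, because the squared Hellinger distance is bounded both by $2$ and by the relative entropy.

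Put $b=e^{-4C_1^3}/(4C_1)$ and $\omega(s)=(4C_1s\wedge1)+bs$, and suppose that $\chi$ has modulus of continuity $\omega$. Write
\[
P_t\chi(x)-P_t\chi(\tilde x)=\E^{Q^{\tilde x}}[\chi(\Phi_t)-\chi(\tilde\Phi_t)]+\int\chi(\Phi_t)\,d(Q^x-Q^{\tilde x}).
\]
Two values of $\chi(\Phi_t)$ differ by at most $1$ plus $b$ times the sum of the corresponding values of $\Xi$. Therefore
\[
|P_t\chi(x)-P_t\chi(\tilde x)|\le(4C_1+b)e^{-C_gt}s+\Big[C_1s\wedge\big(1-\tfrac12e^{-C_1s^2}\big)+bC_1(s\wedge1)\Big].
\]
The bracket is at most $2C_1s$ for $s\le1/(4C_1)$, at most $1-\frac14e^{-4C_1^3}$ for $1/(4C_1)\le s\le2C_1$, and at most $1+bC_1$ for $s\ge2C_1$. In all three cases it is at most $\vartheta\omega(s)$ for a fixed $\vartheta<1$. For a large $t_0$, the operator $P_{t_0}$ thus contracts the $\omega$-seminorm, which is equivalent to the Lipschitz seminorm. By iteration,
\[
\Lip(P_t\chi)\le Ce^{-ct}\Lip(\chi).
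\]
The contraction principle for the Wasserstein distance $W_1$ gives $\mm$ and part 1. The moment bound follows from Lemma \ref{lem:moments} and Fatou's lemma.

Next let $\psi$ be either $v$, or $\Psi(\phi,\zeta(\phi))$ with $\Psi$ bounded and Lipschitz. The functions $\int_0^aP_t\psi\,dt$, $a\le1$, are uniformly Lipschitz. In the second case this follows from \eqref{eq:dZ} and the total variation bound. Summing over unit intervals, we see that $\chi=\lim_{T\to\infty}\int_0^T(P_t\psi-\mm(\psi))dt$ exists and is Lipschitz, with $\Lip(\chi)\le C$ when $\psi=v$. By the Markov property,
\[
\int_0^t\big(\psi(\Phi_u)-\mm(\psi)\big)du=\chi(x)-\chi(\Phi_t)+N_t,
\]
where $N$ is a continuous $Q^x$-martingale with $d\langle N\rangle\le C\Lip(\chi)^2dt$. Part 2 follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:moments}. Part 3 follows for bounded Lipschitz $\Psi$. It extends to general $\Psi$ by uniform approximation on compact sets and the exponential moment bounds.
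\end{proof}

\subsection{Uniqueness in Theorem \ref{thm:frozen}}
Let $(w(\Phi),Z)$ be another solution, with constant $\lambda+\delta$. Put $D=w-v$ and $\Delta=Z-\zeta(\Phi)$. By \eqref{eq:expand},
\[
dD(\Phi_t)=(\delta-B_t)dt+\Delta_t'dW^q_t,\qquad 0\le B_t\le\tfrac\gamma2|\Delta_t|^2 .
\]
Hence $D\ge P_tD-\delta t$ and $e^{\gamma D}\le e^{-\gamma\delta t}P_te^{\gamma D}$. Letting $t\to\infty$ and using Lemma \ref{lem:moments}, we get $\delta=0$.

The first inequality now gives $D\ge\mm(D)$ everywhere, so $D=\mm(D)$ holds $\mm$-almost everywhere. The second then gives $e^{\gamma D}\le\mm(e^{\gamma D})=e^{\gamma\mm(D)}$. Thus $D$ is constant. The limits in Step 3 consequently hold along the whole family $\rho\downarrow0$, which proves the measurability in $h$. This completes the proof of Theorem \ref{thm:frozen}. \hfill$\square$

\section{Proofs of Section \ref{sec:exp}}\label{app:main}

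We keep the normalization $\mm(v)=0$, so that $|v(\phi)|\le C(1+|\phi|)$. In \eqref{eq:step}, let $\xi$ have linear growth in $\phi$, uniformly in $(t,l)$. A \emph{solution} is now a continuous function $y(t,\phi)$, of linear growth uniformly in $t$, such that $y(t,\Phi_t)$ satisfies \eqref{eq:step} from every initial time and position. Put
\[
\delta=r-\lambda,\qquad D_t=Y_t-v(\Phi_t),\qquad \psi_t=\int_Ee^{\gamma(\xi(t,\Phi_t,l)-v(\Phi_t)-\pi^{\circ\prime}_t\beta(\Phi_t,l))}\nu(dl),
\]
where $\pi^\circ_t=\pi^\circ(\Phi_t,\zeta(\Phi_t))$ is bounded.

\subsection{Two-Sided Bounds}

\begin{lemma}\label{lem:bounds}
There are constants $\rho_0,C>0$, independent of $\xi$ and $r$, and a process $b$ with $|b|\le C$, such that every solution with $0\le\rho\le\rho_0$ satisfies the following. If $\delta\ge0$ and $\delta+\rho>0$, then
\begin{equation}\label{eq:upper}
e^{\gamma D_0}\le\int_0^\infty e^{-(\gamma\delta+\rho)t}\,\E^q[\mathcal R_t(\rho+\psi_t)]\,dt .
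\end{equation}
For any $\delta$, any $T$, and any predictable $k$ with values in $[0,1]$,
\begin{equation}\label{eq:lower}
D_0\ge\E^{q-kb}\Big[\Gamma_TD_T+\int_0^T\Gamma_t\Big(\frac{k_t}\gamma\Big(1+\log\frac{\psi_t}{k_t}\Big)-Ck_t^2-\delta-\rho v(\Phi_t)\Big)dt\Big],
\end{equation}
where $\Gamma_t=\exp(-\rho t-\int_0^tk_s\,ds)$ and the logarithmic term is zero when $k_t=0$. For $n=m$, both bounds hold with $\psi=0$ and $k=0$.
\end{lemma}
\begin{proof}
With $\Delta=Z-\zeta(\Phi)$, we have
\[
dD=(\delta+\rho v+\rho D-B)dt+\Delta'dW^q,\qquad B=f(\Phi,Z,\xi-Y)-H(\Phi,\zeta)-q'\Delta .
\]
Choosing $\pi=\pi^\circ$ in \eqref{eq:f} gives
\begin{equation}\label{eq:Bupper}
B\le\frac\gamma2|\Delta|^2+\frac1\gamma\psi e^{-\gamma D}.
\end{equation}
Since $a\log a\ge a-1$, the $Q^x$-drift of $e^{\gamma D}$ is at least $(\gamma\delta+\rho+\gamma\rho v)e^{\gamma D}-\rho-\psi$. Integrating up to $T$ gives \eqref{eq:upper} with the additional term $e^{-(\gamma\delta+\rho)T}\E^q[\mathcal R_Te^{\gamma D_T}]$. Choose $\rho_0\le1$ so that $C\rho^2\le\rho/2$ in part 2 of Lemma \ref{lem:mixing}. The additional term then tends to zero, by the Cauchy--Schwarz inequality and Lemma \ref{lem:moments}.

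For the lower bound, let $\bar\beta$ be the mean of $\beta$ under the probability measure obtained by normalizing the integrand of $\psi$. Put $b=\sigma'(\sigma\sigma')^{-1}\bar\beta$. For $\pi=\pi^\circ+p\in\Pi$, Jensen's inequality and the bound $e^a\ge k(1+a-\log k)$ give
\[
\int_Ee^{\gamma(\xi-Y-\pi'\beta)}d\nu\ge\psi e^{-\gamma D-\gamma b'\sigma'p}\ge k\Big(1+\log\frac\psi k-\gamma D-\gamma b'\sigma'p\Big).
\]
Moreover, $\frac\gamma2|\Delta-\sigma'p|^2-kb'\sigma'p\ge-kb'\Delta-k^2|b|^2/(2\gamma)$. Together with \eqref{eq:expand}, these inequalities give
\[
B\ge\frac k\gamma\Big(1+\log\frac\psi k\Big)-kD-kb'\Delta-Ck^2 .
\]
It\^o's formula for $\Gamma D$ under $\PP^{q-kb}$ now gives \eqref{eq:lower}.
\end{proof}

\subsection{One Step of the Recursion}
For a function of $(t,\phi)$ or $(t,\phi,l)$, write $\|\xi\|=\sup|\xi|/(1+|\phi|^2)$.

\begin{proposition}\label{prop:step}
Let $n<m$, and let all data $\xi$ below satisfy $|\xi|\le K(1+|\phi|)$.
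\begin{enumerate}
\item For $i=1,2$, let $y^i$ solve \eqref{eq:step} with data $(r_i,\rho_i,\xi^i)$, where $1/K\le r_i-\lambda\le K$ and $0\le\rho_i\le\rho_0$. Then $|y^i|\le C(1+|\phi|)$ and
\[
\|y^1-y^2\|\le C\big(\|\xi^1-\xi^2\|+|r_1-r_2|+\rho_1+\rho_2\big).
\]
\item For $\rho=0$, equation \eqref{eq:step} has a solution if and only if $\delta>0$. The solution is unique, and is independent of $t$ if $\xi$ is. If $0<\delta\le1$, then
\begin{equation}\label{eq:blowup}
\Big|y(t,\phi)-\frac1\gamma\log\frac1\delta\Big|\le C(1+|\phi|).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
\underline{Step 1: A priori bounds and non-existence.}
We have $|\log\psi_t|\le C(1+|\Phi_t|)$. Apply \eqref{eq:lower} with a constant $k\in(0,1]$ and let $T\to\infty$. By Lemma \ref{lem:moments},
\[
D_0\ge\frac1{k+\rho}\Big(\frac k\gamma\log\frac1k-\delta\Big)-C(1+|x|),
\]
with $C$ independent of $k$ and of the growth constant of $y$. If $\rho=0$ and $\delta\le0$, letting $k\downarrow0$ gives a contradiction. If $\delta>0$, then \eqref{eq:upper} gives $e^{\gamma D_0}\le\delta^{-1}e^{C(1+|x|)}$. The choice $k=\delta$ now proves \eqref{eq:blowup}, and the choice $k=1$ proves the growth bound in part 1.

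\medskip\noindent\underline{Step 2: Stability.}
Let $\mathsf e=\|\xi^1-\xi^2\|+|r_1-r_2|+\rho_1+\rho_2$ and $c^i=r_i+\rho_iy^i$. Let $\epsilon\in(0,1)$ be a small constant, depending on $K$, to be fixed below. By Step 1 we may assume that $\mathsf e<\epsilon$. Take $\vartheta\in(0,1)$ with $\vartheta\ge\mathsf e/\epsilon$. Define
\[
\hat y=y^2+\frac{y^1-y^2}\vartheta,
\]
and define $\hat Z,\hat\xi,\hat c$ in the same way. Since $y^1=(1-\vartheta)y^2+\vartheta\hat y$, joint convexity of $f$ shows that the drift of $\hat Y=\hat y(t,\Phi)$ is at least $\hat c-f(\Phi,\hat Z,\hat\xi-\hat Y)$.

Let $\hat D$ and $\hat\psi$ be formed from $\hat Y$ and $\hat\xi$. By \eqref{eq:Bupper}, the $Q^x$-drift of $e^{\gamma\hat D}$ is at least $\gamma(\hat c-\lambda)e^{\gamma\hat D}-\hat\psi$. Hence
\[
e^{\gamma\hat D_0}\le\E^q\Big[e^{-\gamma\int_0^T(\hat c-\lambda)ds}e^{\gamma\hat D_T}+\int_0^Te^{-\gamma\int_0^t(\hat c-\lambda)ds}\hat\psi_t\,dt\Big].
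\]
By Step 1 and the choice of $\vartheta$,
\[
\hat c-\lambda\ge\frac1K-C\epsilon(1+|\Phi|^2),\qquad \hat\psi\le C_\epsilon e^{C\epsilon|\Phi|^2},\qquad e^{\gamma\hat D}\le C_{\epsilon,\vartheta}\,e^{\epsilon|\Phi|^2}.
\]
Fix $\epsilon$ so small that the first estimate of Lemma \ref{lem:moments} bounds the expected integrand by $Ce^{C|x|^2-\gamma t/(2K)}$. The terminal term obeys the same bound with a constant depending on $\vartheta$, so it vanishes as $T\to\infty$.

We obtain $\hat y\le C(1+|\phi|^2)$ with $C$ independent of $\vartheta$, and therefore
\[
y^1-y^2=\vartheta(\hat y-y^2)\le C\vartheta(1+|\phi|^2).
\]
Let $\vartheta\downarrow\mathsf e/\epsilon$ and exchange the indices. This proves part 1, and with it the uniqueness in part 2.

\medskip\noindent\underline{Step 3: Existence.}
Let $\delta>0$, and enlarge $K$ so that $1/K\le\delta\le K$. Let $y^j$ be the bounded solution of Lemma \ref{lem:discounted} with $\rho=1/j$ and $\xi^j=(-j)\vee\xi\wedge j$. Since $\|\xi^j-\xi\|\le C/j$, part 1 shows that $(y^j)$ is Cauchy for $\|\cdot\|$. Its limit $y$ is continuous and satisfies $|y|\le C(1+|\phi|)$.

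Stop at the minimum of a fixed time and the exit time of $\Phi$ from a ball. Up to this time the $Y^j$ are uniformly bounded and converge uniformly. By \eqref{eq:energy}, the $Z^j$ are bounded in $L^2$, so the drifts are bounded in $L^1$. It\^o's formula for $|Y^i-Y^j|^2$ then shows that $(Z^j)$ is Cauchy in $L^2$. The drifts converge in $L^1$ by continuity and quadratic growth of $f$. Thus $y$ solves \eqref{eq:step} with $\rho=0$. It inherits from the $y^j$ measurability in $h$ and, when applicable, independence of $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
For $n<m$, the $n$-th equation of \eqref{eq:system} is \eqref{eq:step} with
\[
\rho=0,\qquad r=r_n(h),\qquad \xi(t,\phi,l)=y^{n+1}\big(t,J^n(\phi),(h,t,l)\big).
\]
Suppose that a Markovian solution exists. Theorem \ref{thm:frozen} gives $r_m=\lambda_m$. The data $\xi$ have linear growth uniformly in $h$, so Proposition \ref{prop:step} gives $r_n(h)>\lambda_n(h)$ for $n<m$. Since $y^n(t,0,h)$ is bounded, \eqref{eq:blowup} bounds $r_n-\lambda_n$ away from zero. Hence \eqref{eq:criterion} holds.

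Conversely, assume \eqref{eq:criterion}. By Theorem \ref{thm:frozen}, the last equation has exactly one solution with $y^m(0,h)=c(h)$. This solution is Borel and has linear growth uniformly in $h$. Given $y^{n+1}$, Proposition \ref{prop:step} provides exactly one $y^n$. A single $K$ serves for all $h$, so $y^n$ again has uniform linear growth. Backward induction proves existence and uniqueness.

If the model is homogeneous and $c$ and the $r_n$ are constant, the data at each step do not depend on $(t,h)$, and neither does the solution. Adding one constant to all components preserves \eqref{eq:system}, which gives the last assertion. \hfill$\square$

\section{Proofs of Section \ref{sec:discount}}\label{app:expansion}

We prove Theorem \ref{thm:expansion} by backward induction on $n$. Constants may now also depend on the nonzero differences between the $\lambda_k$, and $\rho$ is small. Under a uniform linear growth bound, locally uniform convergence is equivalent to convergence for $\|\cdot\|$.

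Let $a_n=\Lambda_n/\rho+p_n\ell(\rho)$. The function $\tilde y^{n,\rho}$ solves \eqref{eq:step} with
\[
r=\rho a_n,\qquad \xi=\tilde y^{n+1,\rho}\circ J^n-(a_n-a_{n+1}).
\]
In Lemma \ref{lem:bounds} we therefore have $D_0=\tilde y^{n,\rho}(x)-v^n(x)$ and
\[
\delta=\Lambda_n-\lambda_n+\rho p_n\ell(\rho),\qquad \psi_t=\varepsilon\,\psi^{\rho}(\Phi_t),\qquad \varepsilon=e^{-\gamma(a_n-a_{n+1})}.
\]
Here $\psi^\rho$ is defined like $\psi^n$, with $\tilde y^{n+1,\rho}$ in place of $w^{n+1}$. By the induction hypothesis, $|\log\psi^\rho|\le C(1+|\phi|)$ and $\psi^\rho/\psi^n\to1$ locally uniformly. For $n=m$ we put $\varepsilon=0$.

\medskip\noindent\underline{Case (I): $\lambda_n>\Lambda_{n+1}$.}
This case includes $n=m$. Here $p_n=0$, $\delta=0$ and $\varepsilon\le e^{-c/\rho}$. By \eqref{eq:lower} with $k=0$ and part 1 of Lemma \ref{lem:mixing},
\[
D_0\ge-\rho\int_0^\infty e^{-\rho t}P_tv(x)\,dt\ge-C\rho(1+|x|).
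\]
By \eqref{eq:upper} and part 2 of the same lemma,
\[
e^{\gamma D_0}\le\frac{e^{C\rho(1+|x|)}}{1-C\rho}+\frac{2\varepsilon}\rho e^{C(1+|x|)} .
\]
This gives $D_0\le C(1+|x|)$. Since $C|x|\le\frac c{2\rho}+\frac{C^2}{2c}\rho|x|^2$, the last term is also at most $\rho e^{C'\rho|x|^2}$ for a constant $C'$. Hence $|D_0|\le C\rho(1+|x|^2)$.

\medskip\noindent\underline{Case (II): $\lambda_n<\Lambda_{n+1}$.}
Here $p_n=p_{n+1}$, $a_n=a_{n+1}$ and $\delta\to\Lambda_n-\lambda_n>0$. Part 1 of Proposition \ref{prop:step} gives the linear growth bound and
\[
\|\tilde y^{n,\rho}-w^n\|\le C\big(\|\tilde y^{n+1,\rho}-w^{n+1}\|+\rho p_n\ell(\rho)+\rho\big).
\]
The right-hand side tends to zero, and it is $O(\rho)$ when $p_n=0$.

\medskip\noindent\underline{Case (III): $\lambda_n=\Lambda_{n+1}$.}
Write $p=p_n=p_{n+1}+1\ge1$. Then
\[
\varepsilon=\rho\log\frac1\rho,\qquad \frac\rho\varepsilon\to0,\qquad \frac{\gamma\delta}\varepsilon\to p .
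\]
All limits below are locally uniform in $x$. The substitution $t=s/\varepsilon$ in \eqref{eq:upper} gives
\[
e^{\gamma D_0}\le\int_0^\infty e^{-(\gamma\delta+\rho)s/\varepsilon}\,\E^q\Big[\mathcal R_{s/\varepsilon}\Big(\frac\rho\varepsilon+\psi^\rho(\Phi_{s/\varepsilon})\Big)\Big]ds .
\]
The integrand is at most $e^{-s/2+C(1+|x|)}$, so $D_0\le C(1+|x|)$.

Apply part 2 of Lemma \ref{lem:mixing} with the exponents $2$ and $-1$. Since $\E^q\mathcal R\ge1/\E^q\mathcal R^{-1}$, it shows that $\mathcal R_{s/\varepsilon}\to1$ in $L^2(Q^x)$ for each $s$. By Lemma \ref{lem:moments}, $(\psi^\rho-\psi^n)(\Phi_t)\to0$ in $L^2(Q^x)$ uniformly in $t$. The integral is therefore $\int_0^\infty e^{-ps}P_{s/\varepsilon}\psi^n(x)\,ds+o(1)$. An integration by parts and part 3 of Lemma \ref{lem:mixing} yield
\begin{equation}\label{eq:limsup}
\limsup_{\rho\downarrow0}D_0\le\frac1\gamma\log\frac{\mm(\psi^n)}p .
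\end{equation}

In the other direction, \eqref{eq:lower} with $k=\varepsilon$ and $T\to\infty$ gives $D_0\ge-C(1+|x|)$, because $\delta+\rho\le C\varepsilon$. This completes the linear growth bound.

To identify the limit, let $\chi$ be a continuous, compactly supported function with values in $[0,1)$ and $\mm(\chi\psi^n)>0$. Fix $S>0$ and put
\[
a=\frac1\gamma\log\frac{\mm(\chi\psi^n)}p,\qquad k_t=\varepsilon e^{-\gamma a}(\chi\psi^n)(\Phi_t),\qquad T=\frac S\varepsilon .
\]
For small $\rho$ we have $k\le1$ and $\chi\psi^n\le\psi^\rho$. Thus $\log(\psi_t/k_t)\ge\gamma a$ whenever $k_t>0$. Since $\varepsilon^2T\to0$ and $\rho T\to0$, inequality \eqref{eq:lower} gives
\[
D_0\ge\E^{q-kb}\Big[\Gamma_TD_T+\Big(a+\frac1\gamma\Big)(1-\Gamma_T)-\frac\delta\varepsilon\int_0^S\Gamma_{s/\varepsilon}\,ds\Big]-o(1).
\]
On $\mathcal F_T$, the relative entropy of $\PP^{q-kb}$ with respect to $Q^x$ is $O(\varepsilon^2T)=o(1)$. Part 3 of Lemma \ref{lem:mixing} and Pinsker's inequality therefore give $\Gamma_{s/\varepsilon}\to e^{-ps}$ in $\PP^{q-kb}$-probability for each $s\le S$. By the linear growth bound, the $L^2(\PP^{q-kb})$-norm of $D_T$ is at most $C(1+|x|)$. Consequently,
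\begin{align*}
\liminf_{\rho\downarrow0}D_0&\ge-C(1+|x|)e^{-pS}+\Big(a+\frac1\gamma\Big)(1-e^{-pS})-\frac p\gamma\int_0^Se^{-ps}ds\\
&=a(1-e^{-pS})-C(1+|x|)e^{-pS}.
\end{align*}
Let $S\to\infty$ and then $\chi\uparrow1$. Together with \eqref{eq:limsup}, this shows that $\tilde y^{n,\rho}\to w^n$ locally uniformly, and the induction is complete. \hfill$\square$

\end{appendices}
\end{document}
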